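# The range of the generalized second order directional derivative for $C^{1,1}$ functions: a three-direction criterion and a lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality conditions of Liu and Křížek use a second order derivative which assigns an interval to every direction. We determine all interval-valued maps on $n$-dimensional Euclidean space that are such derivatives of $C^{1,1}$ functions. They are the maps that are positively homogeneous of degree two and whose values at $d-h$, $d$, $d+h$ satisfy two inclusions with an error $2M\|h\|^2$, for some $M$. The function can be chosen with a generalized Hessian of norm at most $Cn^{1/2}M$. An example shows that the factor $Cn^{1/2}$ cannot be reduced below $cn^{1/4}$, and consequently the criterion fails in $\ell_2$. The exact order of the factor is left open.

*Keywords:* $C^{1,1}$ functions, second order conditions, generalized Hessian matrix, Lipschitz selections

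*MSC 2020:* 49J52, 90C30, 26B25, 54C65

## 1. Introduction

Second order conditions for problems with $C^{1,1}$ data require a substitute for the Hessian matrix. Several substitutes have been studied and compared (see [1, 4, 6, 10, 11, 14–16]). Liu and Křížek [16] based their necessary and sufficient conditions on a set-valued directional derivative from [15].

Here we ask which set-valued maps occur as this derivative, and how large the generalized Hessian of a function with a prescribed derivative must be. We give a necessary condition (see Section 2), prove that it is sufficient (see Section 3), and show that a loss polynomial in the dimension is unavoidable (see Section 4).

Let $E_n$ be the Euclidean space with scalar product $x\cdot y$ and norm $\|x\|$. Matrices carry the operator norm, Co denotes the convex hull, and Lip denotes the least Lipschitz constant. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

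Let $f$ have a Lipschitz continuous gradient near $\bar x\in E_n$, and put
$$
\varphi_t(d)=2t^{-2}\bigl(f(\bar x+td)-f(\bar x)-t\nabla f(\bar x)\cdot d\bigr).
$$
The *generalized second order directional derivative* $\partial_*^2f(\bar x)(d,d)$ is the set of accumulation points of $\varphi_t(d)$ as $t\to0^+$. All its elements are nonnegative at a local minimum. If $\nabla f(\bar x)=0$ and all its elements are positive for every $d\ne0$, then $\bar x$ is a strict local minimum [16, Theorems 3.1 and 3.4].

The *generalized Hessian* $\partial^2f(\bar x)$ of [11] is the convex hull of the limits of $\nabla^2f(x_i)$, where $x_i\to\bar x$ and $\nabla f$ is differentiable at $x_i$. We write
$$
\|\partial^2f(\bar x)\|=\max\{\|A\|\mid A\in\partial^2f(\bar x)\}.
$$
By Rademacher's theorem, this is the infimum of the Lipschitz constants of $\nabla f$ on balls centred at $\bar x$. It is known from [15, 16] that
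$$
\partial_*^2f(\bar x)(d,d)\subset\{d^TAd\mid A\in\partial^2f(\bar x)\}, \tag{1.1}
$$
and the estimates in the proof of [16, Theorem 3.9] show that the left-hand side is locally Lipschitz in $d$. These properties do not determine the possible derivatives.

**Example 1.1.** On $E_2$ consider
$$
F_1(d)=\operatorname{Co}\{0,d_1d_2\},\qquad F_2(d)=[0,d_1^+d_2^+],
$$
where $s^\pm=\max\{\pm s,0\}$. Both maps are locally Lipschitz and positively homogeneous of degree two. The first is the derivative at the origin of the $C^{1,1}$ function $\frac12x_1x_2\sin^2(\log\|x\|)$, extended by zero at the origin. The second is not the derivative of any $C^{1,1}$ function (see Remark 2.2).

An *interval map* $F$ assigns to each $d\in E_n$ a nonempty compact interval $F(d)=[p(d),q(d)]$. We call it *homogeneous* if $F(td)=t^2F(d)$ for all $t\ge0$. It satisfies the *three-direction condition* $(T_M)$ if, for all $d,h\in E_n$,
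$$
2F(d)\subset F(d+h)+F(d-h)+2M\|h\|^2[-1,1], \tag{1.2}
$$
$$
F(d+h)\subset 2F(d)-F(d-h)+2M\|h\|^2[-1,1]. \tag{1.3}
$$
Sums and differences of sets are taken elementwise. We prove three statements.

1. The derivative of a $C^{1,1}$ function is a homogeneous interval map satisfying $(T_M)$ with $M=\|\partial^2f(\bar x)\|$ (Theorem 2.1).
2. Every homogeneous interval map on $E_n$ satisfying $(T_M)$ is the derivative at $0$ of a function with $\operatorname{Lip}\nabla f\le Cn^{1/2}M$ (Theorem 3.6).
3. For every $n$, some homogeneous interval map satisfying $(T_1)$ forces $\|\partial^2f(0)\|\ge cn^{1/4}$ for all $C^{1,1}$ functions having this derivative (Theorem 4.2).

We know of no earlier description of these derivatives. A first order inverse problem of a similar kind, for generalized Jacobians, is solved in [5].

The main step in statement 2 is to insert a $C^{1,1}$ function between $p$ and $q$. Ilmanen's lemma [8, 12] does this when the lower function is semiconvex and the upper one is semiconcave. Here the roles are reversed, and insertion can fail without (1.3). The general smooth selection theorem of Fefferman, Israel and Luli [9] tests subsets whose cardinality depends on $n$. For $C^{1,1}$ interpolation from arbitrary subsets of $E_n$, the sharp cardinality is Shvartsman's number $3\cdot2^{n-1}$ (see [7]). Our hypothesis is different: the map is defined everywhere, and *every* one of its values must be compatible with the neighbouring intervals. Three equally spaced points then suffice in every dimension. We follow the idea, used in [7], of reducing a $C^{1,1}$ problem to a Lipschitz selection problem for the gradient.

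The factor $n^{1/2}$ comes from the Steiner point. Its order is optimal among selectors defined on the metric space of all nonempty compact convex subsets of $E_n$ (see [18]). Statement 3 requires a lower bound for set-valued maps with a *Euclidean* domain. We prove one with domain $E_3$ in Theorem 4.1.

## 2. The generalized second order directional derivative in three directions

A *selection* of a set-valued map $F$ is a function $u$ with $u(x)\in F(x)$ for all $x$.

**Theorem 2.1.** *Let $f$ be $C^{1,1}$ near $\bar x\in E_n$. Put $M=\|\partial^2f(\bar x)\|$ and $F(d)=\partial_*^2f(\bar x)(d,d)$. Then $F$ is a homogeneous interval map satisfying $(T_M)$. Moreover, for every $d_0\in E_n$ and $\alpha\in F(d_0)$, there is a selection $u$ of $F$ with $u(d_0)=\alpha$ and $\operatorname{Lip}\nabla u\le2M$.*

*Proof.* We have $\varphi_t(0)=0$ and $\nabla\varphi_t(0)=0$. Given $M'>M$ and a ball, $\nabla\varphi_t$ is $2M'$-Lipschitz on that ball for all small $t$. Thus $t\mapsto\varphi_t(d)$ is bounded and continuous for small $t>0$, and its accumulation points form a nonempty compact interval. Homogeneity follows from $\varphi_t(sd)=s^2\varphi_{st}(d)$ for $s>0$.

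Choose $t_i\to0^+$ with $\varphi_{t_i}(d_0)\to\alpha$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, together with its gradients, to a function $u$. This is a selection of $F$ with $u(d_0)=\alpha$ and $\operatorname{Lip}\nabla u\le2M$. In particular,
$$
|u(d+h)+u(d-h)-2u(d)|\le2M\|h\|^2.
$$
The choice $d_0=d$ gives (1.2), and the choice $d_0=d+h$ gives (1.3). $\square$

**Remark 2.2.** For the map $F_2$ of Example 1.1, take $d=(1,0)$ and $h=(0,s)$ with $s>0$. Then (1.3) requires $s\le2Ms^2$, which fails for small $s$.

We shall use $(T_M)$ in terms of the endpoints. Inclusion (1.2) says that $q+M\|\cdot\|^2$ and $-p+M\|\cdot\|^2$ are midpoint convex. For locally bounded $F$, it is therefore equivalent to
$$
q+M\|\cdot\|^2\ \text{ is convex},\qquad p-M\|\cdot\|^2\ \text{ is concave}. \tag{2.1}
$$
Inclusion (1.3) is equivalent to the two inequalities
$$
q(x+h)\le2q(x)-p(x-h)+2M\|h\|^2, \tag{2.2}
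$$
$$
p(x+h)\ge2p(x)-q(x-h)-2M\|h\|^2. \tag{2.3}
$$
If $F$ is homogeneous, the choice $h=x$ in these inequalities gives
$$
-M\|x\|^2\le p(x)\le q(x)\le M\|x\|^2. \tag{2.4}
$$
Hence a homogeneous interval map satisfying $(T_M)$ is automatically locally bounded.

## 3. $C^{1,1}$ functions with a prescribed derivative

Lipschitz continuity of maps with nonempty compact convex values refers to the Hausdorff distance $d_H$. Recall that
$$
d_H(K,K')=\max_{\|e\|=1}|\sigma_K(e)-\sigma_{K'}(e)|,
$$
where $\sigma_K(e)=\max_{\xi\in K}\xi\cdot e$ is the support function.

We begin with two known tools, and include their proofs to keep track of the dimension. For the first, cf. [2, Chapter 9].

**Lemma 3.1.** *Let $G$ be a $\Lambda$-Lipschitz map on $E_n$ with nonempty compact convex values in $E_n$, and let $\xi_0\in G(x_0)$. Then $G$ has a selection $g$ with $g(x_0)=\xi_0$ and $\operatorname{Lip}g\le10\Lambda n^{1/2}$.*

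*Proof.* The sets
$$
G'(x)=\{\xi\in G(x)\mid\|\xi-\xi_0\|\le2\Lambda\|x-x_0\|\}
$$
are nonempty, compact and convex. Let $\xi\in G'(x)$, $r=\|x-x'\|>0$ and $\rho=\|x'-x_0\|$. Choose $\eta,\eta_0\in G(x')$ with $\|\eta-\xi\|\le\Lambda r$ and $\|\eta_0-\xi_0\|\le\Lambda\rho$. Then $\|\eta-\xi_0\|\le\Lambda(2\rho+3r)$. For $\theta=3r/(\rho+3r)$, the point $(1-\theta)\eta+\theta\eta_0$ belongs to $G'(x')$. Its distance from $\xi$ is at most
$$
\Lambda r+3\theta\Lambda(\rho+r)\le10\Lambda r.
$$
Thus $G'$ is $10\Lambda$-Lipschitz.

Let $\mu$ be the uniform probability measure on the unit sphere. The Steiner point
$$
s(K)=n\int\sigma_K(e)\,e\,\mathrm d\mu(e)
$$
belongs to $K$ for every nonempty compact convex $K\subset E_n$ (see [19]). Since $\int|a\cdot e|\,\mathrm d\mu(e)\le n^{-1/2}$ for $\|a\|=1$, we have $\|s(K)-s(K')\|\le n^{1/2}d_H(K,K')$. Take $g(x)=s(G'(x))$. $\square$

The second tool is Ilmanen's lemma [12], proved by convex envelopes as in [8].

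**Lemma 3.2.** *Let $a\le b$ be real functions on $E_n$ such that $a+K\|\cdot\|^2$ is convex and $b-K\|\cdot\|^2$ is concave, where $K>0$. Then there is a function $u$ with $a\le u\le b$ and $\operatorname{Lip}\nabla u\le2K$.*

*Proof.* Let $W$ be the largest convex minorant of $B=b+K\|\cdot\|^2$. It satisfies $W\ge a+K\|\cdot\|^2$. Since
$$
B(x+h)+B(x-h)\le2B(x)+4K\|h\|^2,
$$
the convex function $x\mapsto\frac12(W(x+h)+W(x-h))-2K\|h\|^2$ is a minorant of $B$, and hence of $W$. Consequently, the continuous function $u=W-K\|\cdot\|^2$ lies between $a$ and $b$ and satisfies
$$
|u(x+h)+u(x-h)-2u(x)|\le2K\|h\|^2.
$$
Its mollifications have Hessians of norm at most $2K$, and the assertion follows by passing to the limit. $\square$

The next lemma produces a Lipschitz family of admissible gradients from the three-direction condition.

**Lemma 3.3.** *Let $F=[p,q]$ be a locally bounded interval map on $E_n$ satisfying $(T_1)$. Let $G(x)$ be the set of all $\xi\in E_n$ such that*
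$$
\xi\cdot(y-z)\le q(y)-p(z)+3\|y-x\|^2+3\|z-x\|^2\qquad\forall y,z\in E_n. \tag{3.1}
$$
*Then $G$ has nonempty compact convex values and is $35$-Lipschitz. For each $x$, there is $\xi\in G(x)$ with*
$$
p(z)\le p(x)+\xi\cdot(z-x)+\|z-x\|^2\qquad\forall z\in E_n. \tag{3.2}
$$

*Proof.* A vector $\xi$ satisfying (3.2) exists by (2.1). From (2.3) and (3.2),
$$
q(x+h)\ge2p(x)-p(x-h)-2\|h\|^2\ge p(x)+\xi\cdot h-3\|h\|^2.
$$
Together with (3.2), this gives $\xi\in G(x)$. The set $G(x)$ is closed and convex. Taking $z=x$ and $\|y-x\|=1$ in (3.1) shows that it is bounded.

Substitute $y=m+v$ and $z=m-v$. The right-hand side of (3.1) becomes
$$
\Psi_x(m,v)=q(m+v)-p(m-v)+6\|m-x\|^2+6\|v\|^2,
$$
which is jointly convex in $(m,v)$ by (2.1). We claim that
$$
\sigma_{G(x)}(e)=\inf_{m\in E_n,\ s>0}\frac{\Psi_x(m,se)}{2s}. \tag{3.3}
$$
The infimum is finite because $G(x)\neq\emptyset$, and it is positively homogeneous in $e$. It is also convex, being the infimum over $m'$ and $\lambda>0$ of the jointly convex function $\frac12\lambda\Psi_x(m'/\lambda,e/\lambda)$. By (3.1), its linear minorants are exactly the elements of $G(x)$. This proves (3.3).

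Inequalities (2.2) and (2.3) give
$$
\begin{aligned}
q(m+3v)&\le2q(m+v)-p(m-v)+8\|v\|^2,\\
-p(m-3v)&\le q(m+v)-2p(m-v)+8\|v\|^2.
\end{aligned}
$$
Adding them, we obtain
$$
\Psi_x(m,3v)\le3\Psi_x(m,v)+52\|v\|^2-12\|m-x\|^2. \tag{3.4}
$$
Fix a unit vector $e$ and write $R_x(m,s)=\Psi_x(m,se)/(2s)$. By (3.4), replacing $s$ by $3s$ increases $R_x(m,s)$ by at most $9s$. It does not increase it at all if $s<\|m-x\|/3$.

Let $r=\|x-x'\|>0$. Starting from any $(m,s)$, triple $s$ until it first reaches a value
$$
s^*\ge\max\{r,\|m-x\|/3\},
$$
taking $s^*=s$ if this already holds. Only the steps starting below $r$ can increase $R_x$. Summing a geometric series, we get $R_x(m,s^*)\le R_x(m,s)+14r$. Furthermore,
$$
R_{x'}(m,s^*)-R_x(m,s^*)\le\frac{3(2r\|m-x\|+r^2)}{s^*}\le21r.
$$
Hence (3.3) yields $\sigma_{G(x')}(e)\le\sigma_{G(x)}(e)+35r$. Interchanging $x$ and $x'$ completes the proof. $\square$

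We can now prove an insertion theorem, for which homogeneity is not needed.

**Theorem 3.4.** *Let $F$ be a locally bounded interval map on $E_n$ satisfying $(T_M)$ with $M>0$. For every $x_0\in E_n$ and $\alpha\in F(x_0)$, there is a selection $u$ of $F$ with*
$$
u(x_0)=\alpha,\qquad \operatorname{Lip}\nabla u\le Cn^{1/2}M.
$$

*Proof.* We may assume $M=1$. It suffices to treat $\alpha=p(x_0)$. Indeed, $-F$ also satisfies $(T_1)$, which gives the other endpoint, and convex combinations give the intermediate values.

Take $G$ from Lemma 3.3, and take $\xi_0\in G(x_0)$ satisfying (3.2) at $x_0$. Lemma 3.1 gives a selection $g$ of $G$ with $g(x_0)=\xi_0$ and $\operatorname{Lip}g\le L=350n^{1/2}$. Put $\tilde q(x_0)=p(x_0)$ and $\tilde q=q$ elsewhere. Then
$$
p(x)\le\tilde q(y)+g(y)\cdot(x-y)+3\|x-y\|^2\qquad\forall x,y\in E_n. \tag{3.5}
$$
For $y\ne x_0$ this follows from $g(y)\in G(y)$, and for $y=x_0$ from (3.2).

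Set $K=2(L+3)$. By (3.5), for all $x,y,z$,
$$
\begin{aligned}
p(x)+g(x)\cdot(z-x)-\tilde q(y)-g(y)\cdot(z-y)
&\le L\|x-y\|\,\|z-x\|+3\|x-y\|^2\\
&\le K\bigl(\|z-x\|^2+\|z-y\|^2\bigr).
\end{aligned}
$$
Therefore the functions
$$
\begin{aligned}
a(z)&=\sup_x\bigl(p(x)+g(x)\cdot(z-x)-K\|z-x\|^2\bigr),\\
b(z)&=\inf_y\bigl(\tilde q(y)+g(y)\cdot(z-y)+K\|z-y\|^2\bigr)
\end{aligned}
$$
satisfy $p\le a\le b\le\tilde q$. The function $a+K\|\cdot\|^2$ is a supremum of affine functions, and $b-K\|\cdot\|^2$ is an infimum of affine functions. Lemma 3.2 gives the required $u$. $\square$

**Example 3.5.** If (1.3) is omitted, there need not even be a $C^1$ selection. On $E_2$ put
$$
p(x)=\min\{(x_1^+)^2,\ x_2+(x_1^-)^2\},\qquad q(x)=\max\{-(x_1^+)^2,\ x_2-(x_1^-)^2\}.
$$
Then (2.1) holds with $M=1$. We have $p\le0\le q$ for $x_1\le0$, and $p\le x_2\le q$ for $x_1\ge0$. These inequalities are equalities when $|x_2|\le x_1^2$. A differentiable selection must thus have $\partial u/\partial x_2=0$ on the negative $x_1$-axis and $\partial u/\partial x_2=1$ on the positive one.

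To realize the whole map $F$ by one function, we place dilations of different selections on different annuli. This device is familiar from the theory of limit sets of subharmonic functions [3].

**Theorem 3.6.** *Let $F$ be a homogeneous interval map on $E_n$ satisfying $(T_M)$. Then there is a function $f$ on $E_n$ with $f(0)=0$, $\nabla f(0)=0$ and $\operatorname{Lip}\nabla f\le Cn^{1/2}M$, such that $2f$ is a selection of $F$ and*
$$
\partial_*^2f(0)(d,d)=F(d)\qquad\forall d\in E_n.
$$

*Proof.* If $M=0$, then (2.4) allows us to take $f=0$. Let $M>0$, and choose points $(d_j,\alpha_j)$, $j\in\mathbb Z$, in
$$
\Sigma=\{(d,\alpha)\mid\|d\|=1,\ \alpha\in F(d)\}
$$
so that every point of $\Sigma$ is a subsequential limit as $j\to+\infty$. By (2.4) and Theorem 3.4, there are selections $u_j$ of $F$ with
$$
u_j(d_j)=\alpha_j,\qquad \operatorname{Lip}\nabla u_j\le\Lambda=Cn^{1/2}M.
$$
By (2.4), $u_j(0)=0$ and $\nabla u_j(0)=0$.

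Fix a smooth function $\chi\ge0$ with compact support in $(\frac12,2)$ such that $\sum_{j\in\mathbb Z}\chi(2^js)=1$ for $s>0$. Put $f(0)=0$ and
$$
f(x)=\frac12\sum_{j\in\mathbb Z}\chi(2^j\|x\|)\,4^{-j}u_j(2^jx)\qquad\text{for }x\ne0.
$$
By homogeneity, $2f(x)$ is a convex combination of elements of $F(x)$. Hence $2f$ is a selection of $F$, and $\nabla f(0)=0$.

The gradient and the Hessian of $\chi(\|\cdot\|)$ are bounded in norm independently of $n$. Thus each term of the sum has a $C\Lambda$-Lipschitz gradient, which vanishes at the origin. Near any $x\neq0$, at most two terms are nonzero. It follows that $\|\nabla f(x)\|\le C\Lambda\|x\|$ and $\operatorname{Lip}\nabla f\le C\Lambda$.

We have $\varphi_t(d)=2t^{-2}f(td)\in F(d)$, so $\partial_*^2f(0)(d,d)\subset F(d)$. Conversely, $\varphi_{2^{-j}}(d_j)=\alpha_j$, and the functions $\varphi_t$ have a common Lipschitz constant on the closed unit ball. Therefore $\alpha\in\partial_*^2f(0)(d,d)$ for every $(d,\alpha)\in\Sigma$. Homogeneity gives the equality for all $d$. $\square$

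The three vectors in $(T_M)$ lie in a two-dimensional subspace. Theorems 2.1 and 3.6 thus have the following consequence.

**Corollary 3.7.** *For an interval map $F$ on $E_n$, $n\ge2$, the following statements are equivalent:*

(i) *$F$ is the generalized second order directional derivative of a $C^{1,1}$ function at some point;*

(ii) *$F$ is homogeneous and satisfies $(T_M)$ for some $M$;*

(iii) *there is $M$ such that the restriction of $F$ to each two-dimensional subspace $P$ is the derivative at $0$ of a $C^{1,1}$ function $f_P$ on $P$ with $\|\partial^2f_P(0)\|\le M$.*

It also follows that the unconstrained optimality conditions of [16] cannot be sharpened in terms of $\nabla f(\bar x)$ and $\partial_*^2f(\bar x)$ alone.

**Corollary 3.8.** *Let $F=[p,q]$ be a homogeneous interval map on $E_n$ satisfying $(T_M)$, with $p\ge0$. Then $F$ is the derivative of a $C^{1,1}$ function at a strict local minimum. If $p(d)=0$ for some $d\ne0$, then $F$ is also the derivative of a $C^{1,1}$ function at a stationary point which is not a local minimum.*

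*Proof.* The function $f$ of Theorem 3.6 is nonnegative, so $f+\|x\|^3$ proves the first assertion. For the second, arrange in its construction that $(d_j,\alpha_j)=(d/\|d\|,0)$ for infinitely many $j>0$. Then $f(2^{-j}d_j)=0$ for these $j$, and we take $f-\|x\|^3$. $\square$

## 4. The lower bound

The dimension entered the estimates of Section 3 only through the Steiner point. We now show that no other method can remove the dependence on it.

We first construct a Lipschitz set-valued map all of whose selections have a large Lipschitz constant. Two ingredients are borrowed. One is the parity colouring behind Monsky's theorem on dissections of a square [17]. The other is the kinematics of a car pulling a chain of trailers (see [13]). We attach one trailer to each of $k$ length scales. A point of the set can follow the car slowly, because the squares of the sideways speeds along the chain have a bounded sum. A selection, which depends on the position of the car alone, must spend a fixed amount of Dirichlet energy at every scale.

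**Theorem 4.1.** *For every integer $k\ge1$, there is a $1$-Lipschitz map $G$ on $E_3$, whose values are nonempty compact convex subsets of the closed unit ball of $E_{4k}$, such that every selection $g$ of $G$ on the unit ball of $E_3$ satisfies*
$$
\operatorname{Lip}g\ge ck^{1/4}.
$$

*Proof.* Put $w=k^{-1/6}\le1$.

*Step 1. One scale.* Let $b_0=0$, let $b_1,b_2,b_3$ be the standard basis of $E_3$, and set
$$
A_i=b_i+2\mathbb Z^3,\qquad i=0,1,2,3.
$$
For a unit vector $e\in E_3$, the matrix
$$
P_e=w^2ee^T+w^{-1}(I-ee^T)
$$
has eigenvalues $w^2,w^{-1},w^{-1}$ and determinant one. Define
$$
\rho_i(x,e)=\min\Bigl\{\tfrac12,\ \min_{z\in A_i}\|P_e(x-z)\|\Bigr\}.
$$
Then
$$
0\le\rho_i(x,e)\le w^{-1}\operatorname{dist}(x,A_i),\qquad \sum_{i=0}^3\rho_i(x,e)\ge\tfrac12. \tag{4.1}
$$
Only the last inequality needs an argument. If all four numbers were less than $\frac12$, there would be $z_i\in A_i$ with $\|P_e(z_i-z_0)\|<1$ for $i=1,2,3$. Hadamard's inequality would give
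$$
|\det(z_1-z_0,\ z_2-z_0,\ z_3-z_0)|<1.
$$
But this integer matrix is congruent to the identity modulo $2$, so its determinant is odd.

Next let $(x(s),e(s))$ be a smooth curve with $\|e(s)\|=1$. Since $\dot e\perp e$, we have $\|\frac{\mathrm d}{\mathrm ds}P_e\|\le w^{-1}\|\dot e\|$. On a compact parameter interval, $\rho_i(x(s),e(s))$ is a minimum of finitely many Lipschitz functions. Any lattice point $z$ attaining this minimum satisfies $\|x-z\|\le\frac12w^{-2}$. Hence, for almost all $s$,
$$
\Bigl|\frac{\mathrm d}{\mathrm ds}\rho_i(x,e)\Bigr|\le\|P_e\dot x\|+\tfrac12w^{-3}\|\dot e\|. \tag{4.2}
$$

*Step 2. The chain.* Set
$$
\gamma=w^3/64,\qquad r_j=\gamma^{k+1-j},\qquad l_j=w^{-2}r_j,\qquad j=1,\dots,k.
$$
Given $x\in E_3$ and a $k$-tuple $\mathbf e=(e_1,\dots,e_k)$ of unit vectors, define the joints of the chain by
$$
x_1=x,\qquad x_{j+1}=x_j-l_je_j.
$$
For $j\le k$ they satisfy
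$$
\|x_j-x\|\le\sum_{m<j}l_m\le2\gamma w^{-2}r_j=wr_j/32. \tag{4.3}
$$
Let $\Xi(x,\mathbf e)\in E_{4k}$ have the coordinates
$$
\Xi_{j,i}(x,\mathbf e)=r_j\,\rho_i(x_j/r_j,e_j),\qquad j=1,\dots,k,\quad i=0,1,2,3.
$$
Let $\Gamma(x)$ be the convex hull of the points $\Xi(x,\mathbf e)$ over all $\mathbf e$. This set is compact, and it lies in the unit ball because $\|\Xi\|\le\sum_jr_j<1$.

*Step 3. The Lipschitz constant of $\Gamma$.* Let $x$ move along a straight line with unit velocity $v_1$. Starting from any $\mathbf e$, let the directions evolve according to
$$
v_{j+1}=(v_j\cdot e_j)e_j,\qquad \dot e_j=(v_j-v_{j+1})/l_j,\qquad j=1,\dots,k.
$$
These formulas define a smooth tangent vector field on a product of spheres, so the solution exists for all times. By induction, $\dot x_j=v_j$. Put $\tau_j=\|v_j-v_{j+1}\|$. By Pythagoras' theorem, $\tau_j^2=\|v_j\|^2-\|v_{j+1}\|^2$. Thus, at every moment,
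$$
\|v_j\|\le1,\qquad\sum_{j=1}^k\tau_j^2\le1. \tag{4.4}
$$
Also $\|P_{e_j}v_j\|\le w^2+w^{-1}\tau_j$. From (4.2) we obtain, almost everywhere,
$$
|\dot\Xi_{j,i}|\le w^2+w^{-1}\tau_j+\tfrac12w^{-3}r_j\tau_j/l_j=w^2+\tfrac32w^{-1}\tau_j.
$$
By (4.4) and $k^{1/2}=w^{-3}$,
$$
\|\dot\Xi\|\le2k^{1/2}w^2+3w^{-1}=5w^{-1}.
$$
Every point $\Xi(x,\mathbf e)$ is therefore within $5w^{-1}\|x-x'\|$ of some point $\Xi(x',\mathbf e')$. Taking convex hulls shows that $\Gamma$ is $5w^{-1}$-Lipschitz.

*Step 4. The energy of a selection.* Let $g=(g_{j,i})$ be an $L$-Lipschitz selection of $\Gamma$ on the unit ball $B_3$ of $E_3$. Linear inequalities pass to convex hulls, so (4.1) and (4.3) give
$$
\sum_{i=0}^3g_{j,i}(x)\ge r_j/2\qquad\text{for all }x\in B_3, \tag{4.5}
$$
$$
g_{j,i}(x)\le r_j/16\qquad\text{if }\operatorname{dist}(x,r_jA_i)\le wr_j/32. \tag{4.6}
$$
Fix $j$, and consider a cube
$$
Q=r_j\bigl(2m+[-\tfrac12,\tfrac32]^3\bigr),\qquad m\in\mathbb Z^3,
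$$
contained in $B_3$. By (4.5), one of the four functions $g_{j,i}$ has mean value at least $r_j/8$ on $Q$. By (4.6), the same function is at most $r_j/16$ on a ball of radius $wr_j/32$ inside $Q$.

We apply the Sobolev–Poincaré inequality for three-dimensional cubes,
$$
\Bigl(\int_Q|\psi-\psi_Q|^6\,\mathrm dx\Bigr)^{1/3}\le C\int_Q\|\nabla\psi\|^2\,\mathrm dx,
$$
where $\psi_Q$ is the mean value and $C$ is independent of $Q$. It yields
$$
\sum_{i=0}^3\int_Q\|\nabla g_{j,i}\|^2\,\mathrm dx\ge c\,r_j^2\cdot wr_j\ge cw\operatorname{meas}Q.
$$
These cubes have disjoint interiors. Since $r_j\le1/64$, those contained in $B_3$ cover $\frac12B_3$. Summing over the cubes and then over $j$, we get
$$
\int_{B_3}\sum_{j,i}\|\nabla g_{j,i}\|^2\,\mathrm dx\ge ckw=cw^{-5}.
$$
The integrand is the sum of the squared norms of the three partial derivatives of $g$, so it is at most $3L^2$. Hence $L\ge cw^{-5/2}$.

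The map $G=(w/5)\Gamma$ is $1$-Lipschitz, and each of its selections on $B_3$ has Lipschitz constant at least $cw^{-3/2}=ck^{1/4}$. $\square$

We now encode this map in a second order derivative.

**Theorem 4.2.** *For every $n\ge1$, there is a homogeneous interval map $F$ on $E_n$ satisfying $(T_1)$ with the following property. If $f$ is $C^{1,1}$ near $0$ and*
$$
\partial_*^2f(0)(d,d)\subset F(d)\qquad\forall d\in E_n,
$$
*then $\|\partial^2f(0)\|\ge cn^{1/4}$.*

*Proof.* For $n<8$, take $F(d)=\{\|d\|^2\}$ and use (1.1). For $n\ge8$, let $k=\lfloor n/4\rfloor-1\ge n/12$. Take $G$ from Theorem 4.1, and regard its values as subsets of $E_{n-4}$.

First we pass to a positively homogeneous map. For $z=(x,s)\in E_3\times E_1$, put
$$
H(z)=\begin{cases}\frac15\min\{s,\,2s-\|x\|\}\;G(x/s)&\text{if }\|x\|<2s,\\[2pt] \{0\}&\text{otherwise.}\end{cases}
$$
For a unit vector $e$, the function $z\mapsto\sigma_{H(z)}(e)$ is continuous and vanishes outside the cone $\|x\|<2s$. Inside the cone, the minimum is $\sqrt5$-Lipschitz and at most $s$, while the derivative of $z\mapsto x/s$ has norm at most $\sqrt5/s$. The local Lipschitz constants of this function are thus at most $2\sqrt5/5<1$. Consequently, $H$ is $1$-Lipschitz. Moreover,
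$$
H(tz)=tH(z)\quad(t\ge0),\qquad H(x,1)=\tfrac15G(x)\quad(\|x\|\le1). \tag{4.7}
$$

For $(z,y)\in E_4\times E_{n-4}$, define
$$
q(z,y)=2\|y\|^2+\max\{\xi\cdot y-\|z-z'\|^2\mid z'\in E_4,\ \xi\in H(z')\},
$$
$$
p(z,y)=-q(z,-y).
$$
We have $\sigma_{H(z')}(y)\le\sigma_{H(z)}(y)+\|z-z'\|\,\|y\|$. Hence the maximum is attained, every maximizer satisfies $\|z-z'\|\le\|y\|$, and
$$
\sigma_{H(z)}(y)+2\|y\|^2\le q(z,y)\le\sigma_{H(z)}(y)+\tfrac94\|y\|^2. \tag{4.8}
$$
In particular,
$$
p(z,y)\le\eta\cdot y-2\|y\|^2\le q(z,y)\qquad\forall\eta\in H(z). \tag{4.9}
$$
Thus $[p,q]$ is a locally bounded interval map, and it is homogeneous by (4.7). It satisfies (2.1) with $M=1$, since $q+\|z\|^2$ is a supremum of convex functions.

To verify (2.2), write $d+h=(z_1,y_1)$ and $d-h=(z_2,y_2)$. Let $(z',\xi)$ be a maximizer for $q(z_1,y_1)$. The quadratic function
$$
V(z,y)=2\|y\|^2+\xi\cdot y-\|z-z'\|^2
$$
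satisfies $V\le q$, with equality at $d+h$. For $\delta=\|z_2-z'\|$ we have
$$
\delta\le\|z_2-z_1\|+\|y_1\|\le\|y_2\|+2\sqrt2\,\|h\|,
$$
and so $\delta^2\le2\|y_2\|^2+16\|h\|^2$. Choose $\eta\in H(z_2)$ with $\|\eta-\xi\|\le\delta$. By (4.9),
$$
p(d-h)-V(d-h)\le\delta^2+\delta\|y_2\|-4\|y_2\|^2\le\tfrac32\delta^2-\tfrac72\|y_2\|^2\le24\|h\|^2.
$$
Since $V(d+h)+V(d-h)\le2V(d)+4\|h\|^2$, it follows that
$$
q(d+h)+p(d-h)\le2q(d)+28\|h\|^2.
$$
This is (2.2) with $M=14$. The reflection $y\mapsto-y$ turns it into (2.3). Therefore $F=\frac1{14}[p,q]$ satisfies $(T_1)$.

Let $f$ be as in the statement. Theorem 2.1, applied to $14f$, gives a function $u$ with
$$
p\le u\le q,\qquad\operatorname{Lip}\nabla u\le28\|\partial^2f(0)\|.
$$
By (4.8), $u(z,0)=0$ and
$$
u(z,ty)\le t\,\sigma_{H(z)}(y)+\tfrac94t^2\|y\|^2\qquad\text{for }t>0.
$$
Dividing by $t$ and letting $t\to0^+$, we find $\nabla_yu(z,0)\cdot y\le\sigma_{H(z)}(y)$ for all $y$. This means that $\nabla_yu(z,0)\in H(z)$. By (4.7), the function $x\mapsto5\nabla_yu((x,1),0)$ is a selection of $G$ on the unit ball. Theorem 4.1 now gives
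$$
140\,\|\partial^2f(0)\|\ge ck^{1/4},
$$
which proves the assertion. $\square$

The definitions of $\partial_*^2f$ and $(T_M)$ make sense in a Hilbert space, with $\nabla f$ the Fréchet gradient. The criterion of Corollary 3.7 does not extend to that setting.

**Corollary 4.3.** *There is a homogeneous interval map on $\ell_2$ satisfying $(T_1)$ which is not the generalized second order directional derivative of any $C^{1,1}$ function, although its restriction to every finite-dimensional subspace is.*

*Proof.* Identify $\ell_2$ with the orthogonal sum of the spaces $E_n$, $n\ge1$, and let $[p_n,q_n]$ be the maps from Theorem 4.2. For $d=(d_n)$, put
$$
F(d)=\Bigl[\sum_np_n(d_n),\ \sum_nq_n(d_n)\Bigr].
$$
The series converge by (2.4), and adding the endpoint inequalities gives $(T_1)$. Theorem 3.6 applies on each finite-dimensional subspace.

Suppose that $F$ were the derivative of a function with an $L$-Lipschitz gradient near the point in question. Restricting this function to the directions in $E_n$ would give $L\ge cn^{1/4}$ for every $n$, which is impossible. $\square$

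**Remark 4.4.** The lower bound also occurs under the sufficient optimality condition of [16]. With $F$ from Theorem 4.2, the map $F(d)+2\|d\|^2$ satisfies $(T_3)$, and its values lie in $[\|d\|^2,3\|d\|^2]$. Every $C^{1,1}$ function with this derivative and $\nabla f(0)=0$ has a strict local minimum at $0$. Applying Theorem 4.2 to $f-\|x\|^2$ shows that nevertheless $\|\partial^2f(0)\|\ge cn^{1/4}-2$.

**Remark 4.5.** Let $\kappa(n)$ be the infimum of the numbers $\kappa$ such that every homogeneous interval map on $E_n$ satisfying $(T_1)$ is the derivative at $0$ of a $C^{1,1}$ function with $\|\partial^2f(0)\|\le\kappa$. Theorems 3.6 and 4.2 give
$$
cn^{1/4}\le\kappa(n)\le Cn^{1/2}.
$$
We have not determined the exact order of $\kappa(n)$.
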